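# How Far Can Clique-Family Inequalities Be Strengthened?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clique-family inequalities for the stable set polytope have been strengthened twice, by Pêcher and Wagler and then by Letchford and Ventura. We ask what can be gained by any further strengthening in which the coefficient of a vertex is determined by its multiplicity in the family. For a given family, the worst-case gain is exactly 4/3 over the first two classes, and exactly 5/4 over the third. When all families are used at once, the first factor remains 4/3, and the second lies between 13/12 and 5/4. In contrast, one split cut can gain a factor arbitrarily close to 2 over any fixed number of rounds of all such strengthenings.

**Keywords:** stable set problem; polyhedral combinatorics; mixed-integer rounding

## 1 Introduction

Let $G=(V,E)$ be a simple graph. The *stable set polytope* STAB($G$) is the convex hull of the incidence vectors of the sets of pairwise non-adjacent vertices. Its *clique relaxation* QSTAB($G$) consists of the non-negative vectors whose sum on each clique is at most 1.

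The *clique-family* (CF) inequalities of Oriolo [14] close the gap between these polytopes for quasi-line graphs [3]. They are dominated by the *Pêcher-Wagler* (PW) inequalities [15], which are dominated by the *strengthened clique-family* (SCF) inequalities of Letchford and Ventura [9]. In all three cases, one adds up some clique inequalities and rounds the sum. The strongest conceivable rounding yields the *aggregation cuts*, that is, all inequalities satisfied by the non-negative integer solutions of the sum.

In this paper, we measure the room that is left for improvement. For each class, we seek the smallest $R$ such that, in every graph, $x/R$ satisfies all aggregation cuts whenever $x\in$ QSTAB($G$) satisfies the inequalities of the class. The comparison can be made for one family of cliques (allowing all divisors), or for all families at once. We obtain the following values.

| Class | One family | All families |
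|---|---|---|
| none | 3/2 | 3/2 |
| CF or PW | 4/3 | 4/3 |
| SCF | **5/4** | between 13/12 and 5/4 |

So the first strengthening left the worst case unchanged, while the second improved it. A third can still gain a constant factor, but never more than 5/4. We have not determined the last entry exactly.

We also show that more can be gained by other means. On suitable graphs, a disjunction on a single clique beats any fixed number of rounds of aggregation cuts by a factor arbitrarily close to 2. No split cut for QSTAB($G$) can do better.

Earlier work is summarised in Section 2. The upper bounds and the examples are in Section 3, and open questions are in Section 4. We write $x(S)$ for $\sum_{v\in S}x_v$.

## 2 Literature Review

### 2.1 Clique-family inequalities and their strengthenings

A *family* $\mathcal C$ is a list of $p$ maximal cliques, with repetitions allowed. If $v$ lies in $\mu_v$ of them, we call $\mu_v$ its *multiplicity* and $a_v=\mu_v/p$ its *size*. Averaging the clique inequalities gives $a^Tx\le1$.

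The known inequalities use an integer $q$ with $2\le q<p/2$ that does not divide $p$. We restate them in terms of $\tau=q/p$. Let $m=\lfloor1/\tau\rfloor$, $f=1-m\tau$, $s=\tau-f$, and

$$F_\tau(b)=\frac1m\left(\lfloor b/\tau\rfloor+\frac{\max\{0,\,(b\bmod\tau)-f\}}{s}\right)\qquad(b\ge0).$$

The SCF inequality [9] is

$$\sum_{v\in V}F_\tau(a_v)\,x_v\le1.\tag{1}$$

The PW inequality [15] has the coefficients $\min\{F_\tau(a_v),1/m\}$ instead. The CF inequality [14] keeps the PW coefficients of the vertices with $\mu_v\ge q-1$ and drops the others. In particular, it implies $x(\{v:a_v\ge\tau\})\le m$.

Repeating the whole family leaves the sizes unchanged, and makes every rational $\tau\in(0,1/2)$ with $1/\tau\notin\mathbb Z$ available. We let CF($\mathcal C$), PW($\mathcal C$) and SCF($\mathcal C$) denote the sets of points of QSTAB($G$) that satisfy all inequalities of the given class for $\mathcal C$ and its repetitions. Intersecting over all families gives CF($G$), PW($G$) and SCF($G$).

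The function $F_\tau$ is a scaled mixed-integer rounding function, so it is continuous, non-decreasing and superadditive [11]. It has slope $1/(ms)$ on the *ramps* $[j\tau-s,j\tau]$, $j\ge1$, and is constant between them. Also $F_\tau(1)=1$ and

$$F_\tau(b)\le b/(m\tau)\le(1+1/m)\,b.\tag{2}$$

### 2.2 Aggregation cuts and split cuts

For $a\ge0$, let $\mathrm{KP}(a)=\operatorname{conv}\{z\in\mathbb Z_+^V:a^Tz\le1\}$. This polyhedron is down-closed in $\mathbb R_+^V$. The aggregation cuts of a family with size vector $a$ are the valid inequalities for KP($a$).

Consider any rule that computes non-negative coefficients from $\mu_v$ and $p$, and a right-hand side from $p$. If it is valid for all graphs and families, then it produces aggregation cuts, as one sees by applying it to edgeless graphs. Cuts that exploit the bounds $x_v\le1$, such as cover inequalities, are not included.

Let $P\subset\mathbb R_+^V$ be down-closed and convex, and contain the unit vectors. Its *aggregation closure* $\mathcal A(P)$ is the intersection of KP($a$) over all $a\ge0$ such that $a^Tx\le1$ is valid for $P$ [1]. We write AGG($G$) for $\mathcal A(\mathrm{QSTAB}(G))$. Here it suffices to use the size vectors of families. Indeed, the points $z\in\mathbb Z_+^V$ with $a^Tz>1$ have finitely many minimal elements, so rational multipliers suffice.

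Bodur *et al.* [1] proved that $P\subseteq2\mathcal A(P)$. Bodur *et al.* [2] proved the same for the split closure, and found a split cut that is not an aggregation cut. For general packing problems, both factors of 2 are tight.

### 2.3 Lower bounds for bin packing

If $x_v$ is read as the demand for items of size $a_v$, then $\min\{R:x\in R\cdot\mathrm{KP}(a)\}$ is the optimum of a fractional bin packing problem. Martello and Toth [10] gave a lower bound for bin packing with worst-case ratio 2/3. Fekete and Schepers [4] reached the asymptotic ratio 3/4 by means of dual-feasible functions.

Our factor 3/2 is in essence the former result. Our factor 4/3 is a relative of the latter, although the function in [4] gives large items a coefficient that CF inequalities do not provide. The main new upper bound is 5/4.

## 3 The Limits of Strengthening

We prove the upper bounds in Subsection 3.1 and the lower bounds in Subsection 3.2.

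### 3.1 Theoretical results

**Theorem 1** *For every graph $G$ and every family $\mathcal C$ with size vector $a$,*

$$\mathrm{QSTAB}(G)\subseteq\tfrac32\mathrm{KP}(a),\qquad \mathrm{CF}(\mathcal C)\subseteq\tfrac43\mathrm{KP}(a),\qquad \mathrm{SCF}(\mathcal C)\subseteq\tfrac54\mathrm{KP}(a).$$

Two lemmas are needed. The first is a fractional form of the usual greedy treatment of small items (see, e.g., [5]).

**Lemma 1** *Let $0<\eta<1$ and $a,y\ge0$, with $a^Ty\le1-\eta$. Let $y'$ agree with $y$ on $\{v:a_v>\eta\}$ and be zero elsewhere. If $y'\in\mathrm{KP}(a)$, then $y\in\mathrm{KP}(a)$.*

PROOF. Coordinates with $a_v=0$ give recession directions, so we can ignore them and assume that $\sigma=a^T(y-y')>0$. Write $y'$ as a convex combination of integer points of KP($a$). Given $v$ with $a_v\le\eta$, add to each of these points as many copies of $e_v$ as will fit. Each then has total size at least $1-\eta\ge a^Ty'+\sigma$. Hence $y'+(\sigma/a_v)e_v\in\mathrm{KP}(a)$. Combining these vectors with weights $a_vy_v/\sigma$ gives $y$. □

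From now on, $(\eta,R)$ is one of $(1/3,3/2)$, $(1/4,4/3)$ and $(1/5,5/4)$, so that $1/R=1-\eta$. Take any inequality $\pi^Tz\le1$, with $\pi\ge0$, that is valid for KP($a$), and define

$$g(b)=\max\{\pi^Tz:z\in\mathbb Z_+^V,\ a^Tz\le b\}\qquad(0\le b\le1).$$

Then $\pi_v\le g(a_v)$. By Lemma 1, applied to $x/R$, it suffices to prove that each point $x$ of the relevant relaxation satisfies

$$\sum_{v:\,a_v>\eta}g(a_v)\,x_v\le R.\tag{3}$$

The function $g$ is non-negative, non-decreasing and superadditive, with $g(1)\le1$. In particular, $g(b)\le1/k$ when $k$ is a positive integer and $b\le1/k$. It is a right-continuous function with finitely many steps, so the maxima taken below are attained.

The second lemma reduces (3) to conditions on two sizes at a time.

**Lemma 2** *Let $x\in\mathrm{QSTAB}(G)$ satisfy $\sum_vF(a_v)x_v\le1$ for some function $F\ge0$. Let $0\le\lambda\le1$, and put $\rho=R-\lambda$, $w=g-\lambda F$ and $\bar F(c)=1-F(1-c)$. Then (3) holds, provided that*

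* *(A) $w(b)\le\rho b$ for $\eta<b\le1/2$;*
* *(B) $\lambda\bar F(c)\le R-1$ for $0\le c<1/2$;*
* *(C) $\Delta:=\lambda\bar F(c)+c\,w(b)/b-g(c)\le R-1$ for $\eta<b\le c<1/2$.*

PROOF. Two vertices whose sizes sum to more than 1 share a member of $\mathcal C$, and so are adjacent. Hence, for $0<\delta\le1/2$, each member of $\mathcal C$ remains a clique if we delete its vertices of size less than $\delta$ and add all vertices of size more than $1-\delta$. Averaging these clique inequalities gives

$$\sum_{v:\,\delta\le a_v\le1-\delta}a_vx_v+\sum_{v:\,a_v>1-\delta}x_v\le1.\tag{4}$$

(These are the coefficients behind the Martello-Toth bound; see [4].)

For $\theta\in(0,\rho)$, let $\delta(\theta)$ be the least vertex size $b\in(\eta,1/2]$ with $w(b)>\theta b$, or $1/2$ if there is none. Integrate (4), with $\delta=\delta(\theta)$, over $\theta\in(0,\rho)$. By (A), a vertex of size $b\in(\eta,1/2]$ receives a coefficient of at least $w(b)$.

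A vertex of size $1-c>1/2$ receives $\rho-c\sigma$, where $\sigma$ is the measure of $\{\theta:\delta(\theta)\le c\}$. Either $\sigma=0$, or $\sigma=w(b)/b$ for some $b\in(\eta,c]$. So (B) or (C) gives

$$\rho-c\sigma\ge1-g(c)-\lambda F(1-c)\ge w(1-c).$$

Thus $\sum_{a_v>\eta}w(a_v)x_v\le\rho$. Adding $\lambda\sum_{a_v>\eta}F(a_v)x_v\le\lambda$ yields (3). □

When checking (C), we often use the following consequence of $g(c)\ge g(b)=w(b)+\lambda F(b)$:

$$\Delta\le\lambda\big(\bar F(c)-F(b)\big)+(c-b)\,w(b)/b.\tag{5}$$

When $\lambda=0$, we can take $F=0$, and (B) is trivial.

PROOF OF THEOREM 1. One choice of $\lambda$ is used twice, so we describe it first. Call $g$ *steep* if $g(b)>Rb$ for some $b\in(1/3,1/2]$. In that case, let $\lambda>0$ be the maximum of $(g(b)-Rb)/(1/2-b)$ over $[1/3,1/(2R)]$, attained at $H$. Then $1/3<H<1/(2R)$, and

$$g(b)\le\lambda/2+\rho b\quad\text{for }1/3<b\le1/2,\quad\text{with equality at }b=H.\tag{6}$$

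Put $d=1-2g(H)$. From $R/3<g(H)\le1/2$, the equality in (6), and $1-2H<1/3$, we obtain in turn

$$0\le d<1-2R/3,\qquad\rho(1-2H)=R-1+d,\qquad\rho\ge3(R-1+d).\tag{7}$$

Note also that $g(b)\le d$ whenever $b\le1-2H$.

**The factor 3/2.** Take $\lambda=0$. Condition (A) follows from $g(b)\le1/2$, and (5) gives $\Delta\le1/4$.

**The factor 4/3.** If $g$ is not steep, take $\lambda=0$. Then (A) holds, since $g\le1/3$ on $(1/4,1/3]$, and (5) gives $\Delta\le1/3$.

If $g$ is steep, take $\lambda$ as above. By (7), $\rho\ge1$ and $\lambda\le1/3$. Let $F$ be $1/2$ on $(1/3,1]$ and 0 elsewhere. A CF inequality with $\tau$ slightly above $1/3$ shows that $\sum_vF(a_v)x_v\le1$. We have $\bar F(c)=1/2$, so (B) holds.

For $b>1/3$, condition (A) is (6). For $1/4<b\le1-2H$, we have $g(b)\le d<1/9<\rho b$. For $1-2H<b\le1/3$, (7) gives $g(b)\le1/3\le\rho b$.

As for (C), if $c\ge H$ then $\Delta\le\lambda/2+\rho c-g(H)=\rho(c-H)\le2/9$. If $c<H$, then $c-b<1/8$, and (5) gives $\Delta\le\lambda/2+\rho/8\le1/3$.

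**The factor 5/4.** We distinguish three cases.

*Case 1: $g$ is steep.* Take $\lambda$ as above. We have $H<2/5$, $g(H)>5/12$, $d<1/6$ and $\lambda\le1/2-3d$.

We choose $\tau$ by a tangent construction. Let $\kappa$ be the maximum of $(g(b)-5/12)/(b-1/3)$ over $(1/3,H]$, attained at $u$. (The ratio is negative near $1/3$ and positive at $H$.) Then $5/12<g(u)\le1/2$. Consider the line

$$\ell(b)=5/12+\kappa(b-1/3).$$

It lies strictly below the line $\lambda/2+\rho b$ at $b=1/3$, and on or above it at $b=H$. So the two lines meet at a unique $\tau\in(1/3,H]$. Since $\ell(u)=g(u)$, (6) shows that $u\le\tau$.

Take $F=F_\tau$. (By continuity, $x$ satisfies (1) even if $\tau$ is irrational.) Here $m=2$, the first ramp is $[1-2\tau,\tau]$, $F(1/3)=1/3$ and $\bar F=F$. So (B) holds.

Let $\Phi(b)=\lambda F(b)+\rho b$. This increasing function equals $\ell$ on $[1-2\tau,\tau]$, since both are affine there and they agree at $1/3$ and at $\tau$. It equals $\lambda/2+\rho b$ on $[\tau,1/2]$.

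Condition (A) says that $g\le\Phi$. On $(1/3,1/2]$, this follows from the choice of $\kappa$ and from (6). For $1/5<b\le1/3$, we argue as follows.

* If $b\le1-2H$, then $g(b)\le d\le(3/4+3d)/5\le\rho b$.
* If $1-2H<b\le1-2u$, then $g(b)\le1-2g(u)<1/4\le\rho b$.
* If $1-2u<b\le(1-u)/2$, then $g(b)\le(1-g(u))/2\le5/4-2g(u)=\ell(1-2u)\le\Phi(b)$.
* If $b>(1-u)/2$, then $g(b)\le1/3<5/8-g(u)/2=\ell((1-u)/2)\le\Phi(b)$.

For (C), there are three possibilities.

* If $c\ge H$, then $\Delta\le\Phi(c)-g(c)\le5/8-5/12<1/4$.
* If $c<H$ and $b>1-2H$, then (5) and (A) give $\Delta\le\Phi(c)-\Phi(b)\le g(H)-\rho(1-2H)\le1/4$.
* If $c<H$ and $b\le1-2H$, then $c<2b$ and $w(b)\le d$, so (5) gives $\Delta\le\lambda/2+d\le1/4$.

*Case 2: $g$ is not steep, and $g(2/5)>5/12$.* Take $\lambda=0$. We have $g\le1/4$ on $(1/5,1/4]$ and $g\le1/3$ on $(3/10,1/3]$. On $(1/4,3/10]$, we have $g\le(1-g(2/5))/2<5/16$. So (A) holds. If $c\ge2/5$, then $\Delta\le5/8-5/12$. Otherwise $c-b<1/5$, and (5) gives $\Delta\le1/4$.

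*Case 3: $g(2/5)\le5/12$.* An SCF inequality with $\tau$ slightly above $1/4$ implies

$$\sum_{v:\,a_v>0}\frac{\lceil4a_v\rceil-1}{3}\,x_v\le1.\tag{8}$$

Let $F$ be the coefficient function of (8). Then $\bar F(c)\le1/3$ for $c<1/2$. Let $\lambda$ be the least non-negative number such that

$$g(b)\le\frac\lambda3+\frac{b}{2-4b}\quad\text{for }1/4\le b\le1/3.\tag{9}$$

We have $\lambda\le1/4$, which gives (B). If $\lambda>0$, then (9) is tight at some $M>1/4$. Using $g(M)\le1/3$, we then obtain

$$M<2/7,\qquad g(M)\ge\lambda/3+1/4,\qquad\rho(1-2M)\ge1/4+M>1/2.\tag{10}$$

We check (A) on four intervals.

* Let $b\in(1/4,1/3]$, and suppose that $w(b)>\rho b$. By (9), $\rho(2-4b)<1$. Hence $g(b)>\lambda/3+\rho/2-1/4=3/8-\lambda/6\ge1/3$, which is impossible.
* For $b\in(1/3,2/5]$, we have $g(b)\le5/12\le\lambda/3+\rho b$.
* For $b\in(2/5,1/2]$, we even have $g(b)\le\rho b$. If $\lambda=0$ or $b>1-2M$, this holds because $\rho b>1/2$. Otherwise, $g(b)\le1-2g(M)\le1/2-2\lambda/3\le2\rho/5$.
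* For $b\in(1/5,1/4]$, it follows that $g(b)\le g(2b)/2\le\rho b$.

It remains to check (C). If $b>1/3$, then (5) gives $\Delta\le\rho/6<1/4$. If $1/4<b\le1/3$, then (5) and (9) give $\Delta\le(1/2-b)/(2-4b)=1/4$. So let $b\le1/4$, in which case $w(b)=g(b)\le1/4$.

* If $c\ge2b$, then $\Delta\le\lambda/3+(c/b-2)g(b)\le1/12+1/8<1/4$.
* If $c<2b$ and $\lambda=0$, then $\Delta\le g(b)\le1/4$ by (5).
* If $\lambda>0$ and $c<M$, then $c/b<10/7$, and $\Delta\le1/12+3/28<1/4$ by (5).
* If $\lambda>0$ and $M\le c<2b$, then $\Delta\le\lambda/3+1/2-g(M)\le1/4$ by (10).

In every case, Lemma 2 yields (3). □

Intersecting over all families, we obtain the following.

**Corollary 1** *For every graph $G$,*

$$\mathrm{QSTAB}(G)\subseteq\tfrac32\mathrm{AGG}(G),\qquad \mathrm{PW}(G)\subseteq\mathrm{CF}(G)\subseteq\tfrac43\mathrm{AGG}(G),\qquad \mathrm{SCF}(G)\subseteq\tfrac54\mathrm{AGG}(G).$$

The proof of the factor 5/4 uses only $a^Tx\le1$, the inequalities (4), and the inequalities (1) with $m\in\{2,3\}$. In the language of Subsection 2.3, their left-hand sides therefore give a bin packing bound that is always at least 4/5 of the fractional optimum.

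### 3.2 Examples

Our first two examples use *arcs*, that is, cyclic intervals of $\mathbb Z_p$. Two arcs are adjacent if they intersect. As observed by Katona [7], a clique contains at most $k$ arcs of a given length $k\le p/2$. Indeed, the other arcs of that length that meet a given one can be grouped into $k-1$ pairs of disjoint arcs.

**Example 1:** Let $q\ge2$ and $p=3q-1$, and take all arcs of length $q$. The vector with all entries $1/q$ is in QSTAB($G$), and its entries sum to $3-1/q$. The arcs through each point form a maximal clique, and these $p$ cliques yield the CF inequality $x(V)\le2$. So the factor 3/2 is tight in both Theorem 1 and Corollary 1. □

The next graph consists of two interlaced antiwebs, as do the first two examples in [9].

**Example 2:** Fix an irrational $t\in(1/3,2/5)$. For large $p$, let $H=\lfloor tp\rfloor$ and $L=p+1-2H$, so that $L<H$. Let $V_H$ and $V_L$ be the sets of arcs of length $H$ and $L$, and let $V=V_H\cup V_L$. For each $j\in\mathbb Z_p$, the arcs through $j$ form a clique. It is maximal, because an arc that misses $j$ is disjoint from some short arc through $j$. Let $\mathcal C$ consist of these $p$ cliques.

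The multiplicity of an arc is its length. Since $3H$, $2H+L$, $H+3L$ and $5L$ all exceed $p$, we have the aggregation cut

$$2x(V_H)+x(V_L)\le4.\tag{11}$$

(It also results from the rounding procedure of Letchford and Lodi [8], with divisor $H$.) □

**Proposition 1** *As $p\to\infty$, the maximum of the left-hand side of (11) over $\mathrm{SCF}(\mathcal C)$ tends to 5. So the factor 5/4 in Theorem 1 is tight.*

PROOF. The maximum is at most 5 by Theorem 1. Let $x^*$ be $2/(p+1)$ on $V_H$ and $1/(p+1)$ on $V_L$. By Katona's observation, $x^*\in$ QSTAB($G$). The left-hand side of (11) at $x^*$ is $5p/(p+1)$.

Fix an integer $k$. It suffices to show that, for large $p$, the left-hand side of every inequality (1) for $\mathcal C$ is at most $1+1/k$ at $x^*$. When $m\ge k$, this follows from (2).

Now let $m<k$. Since $H+(H-1)+L=p$, superadditivity bounds the left-hand side by

$$2F_\tau(H/p)+F_\tau(L/p)\le1+F_\tau(H/p)-F_\tau\big((H-1)/p\big).$$

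If $s\ge k/p$, the last difference is at most $1/(msp)\le1/k$. If $s<k/p$, each ramp in $[0,1]$ is shorter than $k/p$ and contains a fraction $j/(m+1)$. There are finitely many such fractions with $m<k$, and none equals $t$. So, for large $p$, the ramps miss $[(H-1)/p,H/p]$, and the difference is zero. □

Proposition 1 concerns only the family $\mathcal C$. To control all families at once, we need a different graph.

**Example 3:** Let $G_n$ have the non-empty subsets of $\{1,\dots,n\}$ as vertices, two being adjacent if they intersect. The $n$ maximal cliques $\{A:j\in A\}$ form the *standard family*, in which $A$ has size $|A|/n$. For $0<\beta<1$, define the vector $y^\beta$ by

$$y^\beta_A=\beta^{|A|}(1-\beta)^{n-|A|}.$$

Apart from the empty set, this is the distribution of a random set of density $\beta$. We regard the empty set as lying in no clique and having size 0. □

The following lemma applies Fourier analysis to intersecting families, in the spirit of [6].

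**Lemma 3** *Fix $k\ge3$ positive numbers $\beta_1,\dots,\beta_k$ with sum 1. For small $\varepsilon>0$, let $y=\sum_iy^{\beta_i+\varepsilon}$. Then, with implied constants that depend only on the $\beta_i$:*

* *(a) $y(C)\le1+O(\varepsilon)$ for every clique $C$ of $G_n$;*
* *(b) every SCF inequality with $m\le k-2$, from any family, has left-hand side at most $1+O(\varepsilon)$ at $y$.*

PROOF. Assign each element of $\{1,\dots,n\}$ independently to one of the sets $B_1,\dots,B_k,E_1,\dots,E_{k-1}$. Use probability $\beta_i-(k-1)\varepsilon$ for $B_i$ and $k\varepsilon$ for $E_j$. Then $A_{ij}=B_i\cup E_j$ is a random set of density $\beta_i+\varepsilon$.

Fix a clique $C$ and indices $i\ne i'$. Let $\gamma_S$ and $\gamma'_S$ be the coefficients of the indicator function of $C$ in the orthonormal product bases for the densities $\beta_i+\varepsilon$ and $\beta_{i'}+\varepsilon$ (see [13]). Independence of the elements gives

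$$\Pr[A_{ij}\in C,\ A_{i'j'}\in C]=\sum_{S\subseteq\{1,\dots,n\}}r^{|S|}\gamma_S\gamma'_S,$$

where $r$ is the correlation of the events $1\in A_{ij}$ and $1\in A_{i'j'}$. By Parseval and Cauchy-Schwarz, $\sum_S|\gamma_S\gamma'_S|\le1$.

If $j\ne j'$, the two sets are disjoint, so the probability is zero. In that case $|r|$ is bounded away from 1, since $\beta_i+\beta_{i'}<1$. Passing to $j=j'$ changes $r$ by $O(\varepsilon)$, and hence changes all powers of $r$ by $O(\varepsilon)$, uniformly in the exponent. So the probability is always $O(\varepsilon)$.

Let $N_C$ count the indices $i$ for which some $A_{ij}$ lies in $C$. We have shown that $\mathbb E\max\{0,N_C-1\}=O(\varepsilon)$. Since $y(C)\le\mathbb EN_C$, part (a) follows.

For (b), take any family, with size vector $a$. Let $Z$ be the average of $\max\{0,N_C-1\}$ over its members, and put

$$h_i=\max_ja_{A_{ij}},\qquad\varphi_i=\frac1{k-1}\sum_jF_\tau(a_{A_{ij}}).$$

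Then $\mathbb EZ=O(\varepsilon)$ and $\sum_ih_i\le1+Z$. The left-hand side of (1) at $y$ is $\mathbb E\sum_i\varphi_i$, so it suffices to prove that $\sum_i\varphi_i\le1+2kZ$.

Any matching of $k-1$ of the indices $i$ with the indices $j$ selects pairwise disjoint sets, whose coefficients sum to at most 1. Averaging over the matchings, any $k-1$ of the $\varphi_i$ sum to at most 1. This settles the case in which some $\varphi_i$ is zero. It also gives $\sum_i\varphi_i\le2$, which settles the case $Z\ge1/(2k)$.

In the remaining case, every $h_i$ exceeds $f$, so $kf<1+Z$. Since $m+1\le k-1$,

$$ms=1-(m+1)f\ge1/k-Z\ge1/(2k).$$

Thus $F_\tau$ has slope at most $2k$. Decreasing the $h_i$ by at most $Z$ in total makes their sum at most 1. Superadditivity then gives $\sum_i\varphi_i\le\sum_iF_\tau(h_i)\le1+2kZ$. □

**Proposition 2** *For every $R<4/3$, there is an $n$ such that $\mathrm{PW}(G_n)\not\subseteq R\cdot\mathrm{SCF}(G_n)$. Moreover, the factor 4/3 in Theorem 1 and Corollary 1 is tight, even for PW inequalities.*

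PROOF. Let $x^*=y^{1/2+\varepsilon}+2y^{1/4+\varepsilon}$. By Lemma 3(a), $x^*(C)\le1+O(\varepsilon)$ for every clique $C$.

PW coefficients are at most $1/m$, and $x^*(V)\le3$. So $x^*$ satisfies every PW inequality with $m\ge3$. When $m=2$, the first term of $x^*$ contributes at most $1/2$. The second contributes at most $1/2+O(\varepsilon)$, by Lemma 3(b) with four quarters. Hence $x^*/(1+O(\varepsilon))\in\mathrm{PW}(G_n)$ for all $n$.

Now consider (8) for the standard family. It is implied by an SCF inequality. By the law of large numbers, its left-hand side at $x^*$ tends to $2/3+2\cdot1/3=4/3$ as $n\to\infty$. Choose $\varepsilon$ small and then $n$ large. □

In other words, no strengthening by aggregation cuts has a larger worst-case gain over the PW inequalities than the one in [9]. Nevertheless, that strengthening can itself be improved.

**Proposition 3** *For every $R<13/12$, there is an $n$ such that $\mathrm{SCF}(G_n)\not\subseteq R\cdot\mathrm{AGG}(G_n)$.*

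PROOF. Let $x^*=\frac53y^{2/5}+y^{1/5+\varepsilon}$. Take any SCF inequality, and let $\alpha$ and $\alpha'$ be its left-hand sides at $y^{2/5}$ and $y^{1/5+\varepsilon}$.

Assign the elements of $\{1,\dots,n\}$ independently and uniformly to five parts, and form the five unions of two cyclically consecutive parts. Among any three of these unions, two are disjoint, so a clique contains at most two. Hence $y^{2/5}(C)\le2/5$ for every clique $C$, and the five sizes sum to at most 2. Since $2\le(2m+1)\tau+f$, superadditivity gives

$$\alpha\le F_\tau(2)/5\le(2m+1)/(5m).$$

We now bound $\frac53\alpha+\alpha'$, omitting terms of order $\varepsilon$.

* If $m\ge4$, then (2) and Lemma 3(a), with five fifths, give $\alpha'\le1/4$. The total is at most $3/4+1/4$.
* If $m=3$, then Lemma 3(b), with five fifths, gives $\alpha'\le1/5$. The total is at most $7/9+1/5$.
* If $m=2$, apply Lemma 3(b) to $(2/5,1/5,1/5,1/5)$. Maximal cliques are closed under taking supersets, so raising a density cannot decrease the left-hand side. Hence $\alpha+3\alpha'\le1$. The total is $\frac13(\alpha+3\alpha')+\frac43\alpha\le1$.

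Also $x^*(C)\le2/3+1/5+O(\varepsilon)$ for every clique $C$. So $x^*/(1+O(\varepsilon))\in\mathrm{SCF}(G_n)$ for all $n$.

For the standard family, give coefficient 2 to sizes of at least $2/5-\varepsilon/4$, coefficient 1 to the other sizes above $1/5+\varepsilon/2$, and coefficient 0 to the rest. As with (11), the right-hand side 4 makes this an aggregation cut. Its left-hand side at $x^*$ tends to $13/3$ as $n\to\infty$. □

Our last example shows that the limits in Corollary 1 do not extend to split cuts.

**Example 4:** Let $D\ge2$ be an integer. The *columns* are $1,\dots,D^2$. The *rows* are the $N=D^{D^2}$ maps $i$ from the columns to $\{1,\dots,D\}$. The graph has a clique $K$ with one vertex $u_i$ for each row, and a set $T$ with one vertex $(i,j)$ for each row and column. The other edges are as follows:

* $u_i$ is adjacent to all vertices of $T$ outside row $i$;
* each column of $T$ is a clique;
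* $(i,j)$ and $(i,j')$ are adjacent when $j\ne j'$ and $i(j)=i(j')$.

Let $x\in$ QSTAB($G$). The columns give $x(T)\le D^2$. Row $i$ of $T$ splits into at most $D$ cliques, each of which extends by $K\setminus\{u_i\}$. So, if $x(K)=1$, that row has weight at most $Dx_{u_i}$, and $x(T)\le D$. Thus

$$(D^2-D)\,x(K)+x(T)\le D^2\tag{12}$$

is a split cut for the disjunction $x(K)\le0$ or $x(K)\ge1$. □

**Proposition 4** *Fix a positive integer $t$ and $\varepsilon>0$. If $D$ is large enough, then $\mathcal A^t(\mathrm{QSTAB}(G))$ contains a point at which the left-hand side of (12) exceeds $(2-\varepsilon)D^2$.*

PROOF. We first show that, for fixed $M\ge1$ and $D\to\infty$, every set $W$ of at most $MN$ vertices can be partitioned into at most $(1+o(1))N$ stable sets.

Put $\delta=D^{-1/3}$. Call a column *heavy* if it has more than $\delta N$ vertices in $W$. There are at most $M/\delta$ heavy columns. Call a row *bad* if it takes the same value on two heavy columns. There are at most $(M/\delta)^2N/D=M^2\delta N$ bad rows.

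For each row $i$, form a stable set from $u_i$ and, unless $i$ is bad, the vertices of row $i$ in heavy columns. The uncovered vertices of $W$ all lie in $T$. There are at most $M^2\delta N$ of them in each column, and at most $D^2$ in each row. Greedy colouring splits them into $o(N)$ stable sets, as required.

Now fix a small $\eta>0$, and let $x^k$ have all entries equal to $(1-\eta)^{k+1}/N$. We prove by induction that, for large $D$, $x^k\in P_k:=\mathcal A^k(\mathrm{QSTAB}(G))$ for $k=0,\dots,t$.

The part of a clique in $T$ lies in one column or one row. In the first case the clique has at most $N$ vertices, since $u_i$ and $(i,j)$ are non-adjacent. In the second it has at most $N+D^2$. So $x^0\in P_0$.

Suppose that $x^k\in P_k$ with $k<t$. Let $a^Tx\le1$ be valid for $P_k$, with $a\ge0$, and let $W=\{v:a_v>\eta\}$. Then $|W|\le MN$ for $M=\eta^{-1}(1-\eta)^{-t}$. So $W$ splits into at most $N/(1-\eta)$ stable sets. Their incidence vectors lie in $P_k$, and hence in KP($a$). Therefore the restriction of $x^{k+1}$ to $W$ lies in KP($a$). Since $a^Tx^{k+1}\le1-\eta$, Lemma 1 gives $x^{k+1}\in\mathrm{KP}(a)$. Thus $x^{k+1}\in P_{k+1}$.

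The left-hand side of (12) at $x^t$ is $(1-\eta)^{t+1}(2D^2-D)$, which proves the result. □

By the theorem of [2] recalled in Subsection 2.2, the factor 2 is best possible.

## 4 Some Open Questions

The main open question is the smallest $R$ for which $\mathrm{SCF}(G)\subseteq R\cdot\mathrm{AGG}(G)$ holds in every graph. We know only that $13/12\le R\le5/4$.

Second, one could replace KP($a$) by the corresponding 0-1 knapsack polytope, so that vertices of equal multiplicity may receive different coefficients. Our proof uses several copies of the same item, and does not apply to that case.

Finally, the graphs in Examples 3 and 4 are exponentially large in their parameters and have no special structure such as claw-freeness. It would be interesting to know the corresponding factors for claw-free graphs, where clique-family inequalities have been studied most.

## References

[1] M. Bodur, A. Del Pia, S.S. Dey, M. Molinaro & S. Pokutta (2018) Aggregation-based cutting-planes for packing and covering integer programs. *Math. Program.*, 171, 331–359.

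[2] M. Bodur, A. Del Pia, S.S. Dey & M. Molinaro (2019) Lower bounds on the lattice-free rank for packing and covering integer programs. *SIAM J. Optim.*, 29, 55–76.

[3] F. Eisenbrand, G. Oriolo, G. Stauffer & P. Ventura (2008) The stable set polytope of quasi-line graphs. *Combinatorica*, 28, 45–67.

[4] S.P. Fekete & J. Schepers (2001) New classes of fast lower bounds for bin packing problems. *Math. Program.*, 91, 11–31.

[5] W. Fernandez de la Vega & G.S. Lueker (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1, 349–355.

[6] E. Friedgut (2008) On the measure of intersecting families, uniqueness and stability. *Combinatorica*, 28, 503–528.

[7] G.O.H. Katona (1972) A simple proof of the Erdős-Chao Ko-Rado theorem. *J. Combin. Th. B*, 13, 183–184.

[8] A.N. Letchford & A. Lodi (2002) Strengthening Chvátal-Gomory cuts and Gomory fractional cuts. *Oper. Res. Lett.*, 30, 74–82.

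[9] A.N. Letchford & P. Ventura (2021) Strengthened clique-family inequalities for the stable set polytope. *Oper. Res. Lett.*, 49.

[10] S. Martello & P. Toth (1990) Lower bounds and reduction procedures for the bin packing problem. *Discr. Appl. Math.*, 28, 59–70.

[11] G.L. Nemhauser & L.A. Wolsey (1988) *Integer and Combinatorial Optimization*, Chapter II.1. New York: Wiley. See also [12].

[12] G.L. Nemhauser & L.A. Wolsey (1990) A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Math. Program.*, 46, 379–390.

[13] R. O'Donnell (2014) *Analysis of Boolean Functions*, Chapter 8. Cambridge University Press.

[14] G. Oriolo (2003) Clique family inequalities for the stable set polytope of quasi-line graphs. *Discr. Appl. Math.*, 132, 185–201.

[15] A. Pêcher & A.K. Wagler (2006) Generalized clique family inequalities for claw-free graphs. *Elec. Notes Discr. Math.*, 25, 117–121.
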